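# The Price of Many Scores in Individualized α-Allocation: Minimax Rates under Lipschitz Score Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized α-allocation divides a miscoverage budget among $K$ conformal sets at each test point and intersects them. We study the minimax sum of conditional undercoverage and excess size, in the worst case over the scores. We assume a bounded response with bounded conditional density, a covariate density bounded below on $[0,1]^d$, score distributions that are Lipschitz in the covariate, and set sizes that are Lipschitz in the level. If the candidate sets are intervals, the minimax rate is $n^{-1/(d+2)}$ for every $K\ge2$, with no logarithmic factor. A new chained calibration attains this rate. In contrast, the COLA-l procedure of Xu et al. (2025) has error at least of order $\min\{1,(\log K/n)^{1/(d+2)}\}$ for every choice of covariate-based weights. If the sets may be unions of two intervals, the minimax rate becomes $\min\{1,(K^{d+1}/n)^{1/(d+2)}\}$. The oracle can then be approached uniformly if and only if $K=o(n^{1/(d+1)})$. We also find the rate for unions of $m$ intervals when the oracle uses a bounded number of scores.

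## 1 Introduction

Conformal prediction turns a pretrained nonconformity score into a prediction set by calibrating a threshold on hold-out data (Vovk et al., 2005). Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ and a test pair $(X_{n+1},Y_{n+1})$ be i.i.d. from $P$, with $d$-dimensional covariates. When scores $S_1,\dots,S_K$ are available, one may calibrate the $k$th at miscoverage $\alpha_k$, where $\sum_k\alpha_k=\alpha$, and intersect the resulting sets. Xu et al. (2025) choose these levels to minimize the size of the intersection. Their individualized procedure, COLA-l, makes the choice separately at each test point, using kernel-weighted quantiles.

The cost of having many scores is unresolved. For $K$ polynomial in $n$ and bandwidth of order $n^{-1/(d+2)}$, Xu et al. bound the conditional undercoverage by $O(Kn^{-1/(d+2)}\log n)$. Under further conditions, including one that makes small levels uninformative, they replace the factor $K$ by the number $m$ of intervals in each candidate set, and they bound the excess size at the same order. They give no lower bound. It is therefore unclear whether the true cost is linear in $K$, logarithmic, or something else.

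We show that the answer depends on the shape of the sets. Under the regularity conditions of Section 2.1, the number of scores does not affect the minimax rate when $m=1$. When $m=2$, it multiplies the rate by $K^{(d+1)/(d+2)}$.

The first statement cannot be reached by a sharper analysis of COLA-l, because its $K$ local quantiles can fluctuate almost independently. We use a different estimator. At any one covariate value, only boundedly many intervals are distinguishable at a given resolution. Hence a small collection of *anchor* scores approximates every score at most calibration points, provided that the anchor may change from point to point. The miscoverage of each anchor is nearly constant near the test point, so the changing anchors can serve as control variates. Repeating this at finer resolutions, on shrinking neighborhoods, removes all logarithmic factors.

Our contributions, under Assumptions 1 and 2 below, are as follows.

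- We prove a lower bound for all procedures that compete with the best allocation over $s$ of the $K$ scores (Theorem 1).
- We show that COLA-l pays for $\log K$ even with residual scores, whatever covariate-based weights it uses (Theorem 2).
- We estimate the conditional distribution functions of all $K$ scores at a point with expected uniform error $O((m/n)^{1/(d+2)})$, independently of $K$ (Theorem 3).
- We match the lower bound for intervals, for bounded $s$, and for unrestricted allocation (Theorem 4 and Corollary 1). In the remaining regimes, the bounds differ by at most a factor of order $(\log 2s)^{1/(d+2)}$.

### 1.1 Related Work

We begin with selection among scores. Yang and Kuchibhotla (2025) bound the marginal undercoverage of the shortest conformal set by $O(\sqrt{\log K/n})$, and Liang et al. (2024) remove this bias by full conformalization. Hegazy et al. (2025) and Wang and Wang (2026) let the selected set vary with the test point and control marginal coverage. The closest work is Xu et al. (2025), from which we take the individualized oracle and the smoothness model.

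Conditional coverage requires distributional assumptions (Lei and Wasserman, 2014; Barber et al., 2021). Upper bounds for localized calibration appear in Guan (2023), Min et al. (2026) and Conrad et al. (2026). Lei and Wasserman (2014) and Ohn (2026) prove minimax bounds for conditional highest-density sets. The exponent $1/(d+2)$ is the usual one for Lipschitz regression, and our subject is the dependence on $K$, $m$ and $s$. Our first lower bound uses Assouad's method (Tsybakov, 2009) and the relation between size, coverage and excess mass that also underlies Ohn's analysis.

Using chaining inside an estimator is not new. Bartl and Mendelson (2025) do so for uniform mean estimation, and multilevel Monte Carlo assigns fewer samples to corrections of smaller variance (Giles et al., 2017). The bound of Bartl and Mendelson depends on the Gaussian complexity of the function class, which can be of order $\sqrt{\log K}$ here. We avoid that term by projecting separately at each covariate value.

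### 1.2 Organization and Notation

**Organization.** Section 2 defines the problem and states the lower bounds. Section 3 gives the procedures that attain them, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** Let $[K]=\{1,\dots,K\}$ and $S_{k,i}=S_k(X_i,Y_i)$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure, and $\triangle$ denotes symmetric difference. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $\alpha$ and the constants of Assumption 1. Define
$$
\varepsilon_n(s,\Lambda)=\min\Big\{1,\Big(\frac{s^{d+1}\Lambda}{n}\Big)^{1/(d+2)}\Big\}.
$$

## 2 Limits of Individualized Allocation

### 2.1 Oracle Allocation and Minimax Error

Throughout, $\mathcal X=[0,1]^d$, $\mathcal Y=[0,1]$, $\alpha\in(0,1/4]$, $K\ge2$ and $s\in[K]$. Let $P_x$ be the law of $Y$ given $X=x$, specified for every $x$. Write
$$
C_k(x,t)=\{y\in\mathcal Y:S_k(x,y)\le t\},\qquad p_k(t\mid x)=1-P_x(C_k(x,t)).
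$$
The oracle set at level $\beta$ is $C_k^{\rm loc}(x;\beta)=C_k(x,q_{k,\beta}(x))$, where $q_{k,\beta}(x)=\inf\{t:p_k(t\mid x)\le\beta\}$. The best size attainable with $s$ scores and budget $\beta$ is
$$
\mathcal L_s(x;\beta)=\inf\Big\{\Big|\bigcap_{k\in A}C_k^{\rm loc}(x;\alpha_k)\Big|:\ |A|\le s,\ \alpha_k\ge0,\ \sum_{k\in A}\alpha_k\le\beta\Big\}.
$$
Put $\mathcal L_s(x)=\mathcal L_s(x;\alpha)$. Then $\mathcal L_1$ corresponds to local selection, and $\mathcal L_K$ is the oracle of Xu et al. (2025).

**Assumption 1.** For fixed $\tau>0$, $\rho\in(0,1]$, $L\ge2$ and $M_f\ge2$, the following hold for all $k,t,x,x'$.

- (a) The function $p_k(\cdot\mid x)$ is continuous, and $|p_k(t\mid x)-p_k(t\mid x')|\le\tau\|x-x'\|$.
- (b) The covariate has a density of at least $\rho$ on $\mathcal X$.
- (c) The map $\beta\mapsto|C_k^{\rm loc}(x;\beta)|$ is $L$-Lipschitz on $[0,\alpha]$.
- (d) The law $P_x$ has a density of at most $M_f$.

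**Assumption 2.** Every $C_k(x,t)$ is a union of at most $m$ intervals.

Assumptions 1(a), (b), (d) and 2 are taken from Xu et al. Assumption 1(c) combines their two Lipschitz conditions, but we require it down to level zero. Given (a), it holds whenever the conditional density is at least $1/L$. We add boundedness of the response and omit their truncation condition, Assumption 3(e), so the two sets of hypotheses are not nested.

Smoothness is imposed only on the distribution of each score separately. Neither $P_x$ nor the scores need be continuous in $x$, so the responses of nearby observations cannot simply be pooled.

**Definition 1 (Minimax error).** The error of a possibly randomized prediction set $\widehat C$ at $x$ is
$$
\operatorname{err}_s(\widehat C;x)=\mathbb E\Big[\big(1-\alpha-P_x(\widehat C(x))\big)_++\big(|\widehat C(x)|-\mathcal L_s(x)\big)_+\Big].
$$
The minimax error is
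$$
\mathcal R_n(K,m,s)=\sup_{S_1,\dots,S_K}\ \inf_{\widehat C}\ \sup_{P,\,x}\ \operatorname{err}_s(\widehat C;x),
$$
where the scores satisfy Assumption 2 and $P$ satisfies Assumption 1.

### 2.2 A Lower Bound for All Procedures

**Theorem 1.** Let $m\ge2$ and $\Lambda=\min\{m,\log(2K/s)\}$. There are scores satisfying Assumption 2 such that, for every procedure $\widehat C$, some $P$ satisfying Assumption 1 has
$$
\big\{1-\alpha-\mathbb P(Y_{n+1}\in\widehat C(X_{n+1}))\big\}+\mathbb E\big[|\widehat C(X_{n+1})|-\mathcal L_s(X_{n+1})\big]\ \ge\ c\,\varepsilon_n(s,\Lambda).
$$
For $m=1$, the same statement holds with right side $c\,n^{-1/(d+2)}$.

The procedure may return any measurable set. The left side has no positive parts and is averaged over the test point. Thus even a procedure that promises only marginal coverage must incur this expected excess size.

The power $s^{d+1}$ has two sources. The optimal allocation involves $s$ separate decisions, each informed by a fraction of order $1/s$ of the data. In addition, the smoothing biases of the $s$ scores add up. This shrinks the usable radius by a factor $s$ and the usable sample by a factor $s^d$.

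**Remark 1.** Theorems 5(2) and 6 of Xu et al. rely on their Lemma 2(ii). For unions of $m$ intervals, that lemma asserts $|\bigcap_kA_k\triangle\bigcap_kB_k|\le4m\max_k|A_k\triangle B_k|$. The assertion fails for $m=2$ and $K>8$: take $A_k=[0,1]$ and $B_k=[0,1]\setminus((k-1)/K,k/K)$. Our examples are not required to satisfy their truncation condition, so we do not claim that those two theorems are false as stated. Theorem 1 shows that, without that condition, no procedure has a uniform guarantee that is logarithmic in $K$ when $m\ge2$.

### 2.3 A Lower Bound for COLA-l

Let $w_1,\dots,w_n$ be nonnegative weights that sum to one, and set
$$
\widehat q_{k,\beta}=\inf\Big\{t:\sum_iw_i\mathbf 1\{S_{k,i}>t\}\le\beta\Big\}.
$$
The COLA-l set $\widehat C^{\rm loc}(x)$ is the smallest intersection $\bigcap_kC_k(x,\widehat q_{k,\alpha_k})$ with $\sum_k\alpha_k=\alpha$. We call the weights *covariate-based* if they are functions of $n,K,x,X_1,\dots,X_n$. This includes nearest-neighbor weights and every nonnegative kernel with a bandwidth chosen from these quantities.

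**Theorem 2.** Fix $x_0\in\mathcal X$ and any covariate-based weights. There are residual scores $S_k(x,y)=|y-\mu_k(x)|$ and a distribution satisfying Assumption 1 such that, with probability at least $c$,
$$
P_{x_0}\big(\widehat C^{\rm loc}(x_0)\big)\le1-\alpha-c\,\varepsilon_n(1,\log K).
$$
Consequently, $\operatorname{err}_s(\widehat C^{\rm loc};x_0)\ge c^2\varepsilon_n(1,\log K)$.

Theorem 2 concerns coverage conditional on the hold-out data. For very large $K$, coverage also fails after averaging over those data.

**Remark 2.** Let $(X,Y)$ be uniform, let $\mu_k(x)$ be the $k$th binary digit of the first coordinate of $x$, and let $K\ge n2^n$. The events $\{S_{k,i}\le1/2\}$ are independent and have probability $1/2$. With probability at least $1-e^{-n}$, some score therefore has all $n$ values at most $1/2$. The coverage of COLA-l is then at most $1/2+e^{-n}$ overall, for any weights.

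## 3 Attaining the Limits

Fix a test point $x$. Let $\mathcal J=[K]\times\mathbb Q$. For $j=(k,t)\in\mathcal J$, write
$$
C_j(\cdot)=C_k(\cdot,t),\qquad p_j=p_k(t\mid x),\qquad Z_{i,j}=\mathbf 1\{S_{k,i}>t\}.
$$
Relabel the observations in increasing order of $\|X_i-x\|$. Both procedures below take a complexity parameter $\Lambda\ge\log2$ and set $\varepsilon=\varepsilon_n(s,\Lambda)$. If $\varepsilon>1/2$, they return $\mathcal Y$. Otherwise they use the local sample size
$$
\nu=\frac{s\Lambda}{\varepsilon^2}=n\Big(\frac{\varepsilon}{s}\Big)^d\in[1,n].\tag{1}
$$

### 3.1 Plug-in Allocation

Call $A\subset\mathcal J$ *admissible* if $|A|\le s$ and its elements involve distinct scores. Given estimates $\widehat p_j$ and a budget $\alpha'\in[0,\alpha]$, consider
$$
\text{minimize }\Big|\bigcap_{j\in A}C_j(x)\Big|\quad\text{over admissible }A\text{ with }\sum_{j\in A}\widehat p_j\le\alpha'.\tag{2}
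$$
The empty collection is feasible and gives $\mathcal Y$. The *plug-in set* is a feasible intersection whose size is within $\varepsilon$ of the infimum.

The *nearest-neighbor procedure* takes $\Lambda=\log(2K/s)$, $N=\lceil\nu\rceil$ and $\widehat p_j=N^{-1}\sum_{i\le N}Z_{i,j}$. Up to the tolerance in (2), this is COLA-l with nearest-neighbor weights and at most $s$ scores. For $s=K$, its expected radius is $O((Kn)^{-1/(d+2)})$, so the neighborhood shrinks as scores are added.

### 3.2 Chained Calibration

The second procedure rests on a covering lemma in which the approximating element may vary with the covariate.

**Lemma 1 (Anchors).** Under Assumption 2, for any points $x_1,\dots,x_N$ and any $\eta\in(0,1]$, there are a set $\mathcal A\subset\mathcal J$ and maps $\pi_1,\dots,\pi_N:\mathcal J\to\mathcal A$ such that
$$
|\mathcal A|\le(2e/\eta)^{2m+1},\qquad \sup_{j\in\mathcal J}\frac1N\sum_{i=1}^N\big|C_j(x_i)\triangle C_{\pi_i(j)}(x_i)\big|\le2\eta.
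$$

The number of anchors depends on neither $K$ nor $N$. This would be impossible with a single map $\pi$, as the scores of Remark 2 show.

The *chained procedure* takes $\Lambda=m\log(2s)$. Let $J$ be the least integer with $4^{-J}\le\varepsilon$, and put
$$
\eta_\ell=4^{-\ell}/s,\qquad N_\ell=\lceil2^{-\ell}\nu\rceil,\qquad \ell=0,\dots,J.
$$

**Anchor step.** For $\ell=1,\dots,J$, apply Lemma 1 to $X_1,\dots,X_{N_\ell}$ at resolution $\eta_{\ell-1}$. This gives anchors $\mathcal A_{\ell-1}$ and maps $\pi_{\ell,i}$. Apply it also to the single point $x$ at resolution $\eta_J$, which gives $\mathcal A_J$ and a map $\pi_*$. This step uses no responses.

**Estimation step.** For $j\in\mathcal A_0$, let $\widehat p^{(0)}_j=N_0^{-1}\sum_{i\le N_0}Z_{i,j}$. For $\ell=1,\dots,J$ and $j\in\mathcal A_\ell$, let
$$
\widehat p^{(\ell)}_j=\frac1{N_\ell}\sum_{i\le N_\ell}\Big\{Z_{i,j}-Z_{i,\pi_{\ell,i}(j)}+\widehat p^{(\ell-1)}_{\pi_{\ell,i}(j)}\Big\}.\tag{3}
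$$
Finally, set $\widehat p_j=\widehat p^{(J)}_{\pi_*(j)}$ for all $j\in\mathcal J$ and solve (2).

Each level of (3) adds a smoothing bias. Finer corrections have smaller variance and can use fewer neighbors, which makes these biases summable.

**Theorem 3.** Suppose Assumptions 1(a), (b), (d) and 2 hold, and $\varepsilon=\varepsilon_n(s,m\log(2s))\le1/2$. For every $x$, the chained estimates satisfy
$$
\mathbb E\sup_{j\in\mathcal J}\big(|\widehat p_j-p_j|-\varepsilon p_j\big)_+\le C\varepsilon/s.
$$
In particular, the choice $s=1$ gives $\mathbb E\sup_j|\widehat p_j-p_j|\le C(m/n)^{1/(d+2)}$ for any number of scores.

### 3.3 Coverage, Size and Minimax Rates

**Theorem 4.** The following hold for every $x\in\mathcal X$.

1. Under Assumptions 1(a)–(c), the nearest-neighbor procedure with $\alpha'=\alpha$ has $\operatorname{err}_s(\widehat C;x)\le C\varepsilon_n(s,\log(2K/s))$.
2. Under Assumptions 1 and 2, the chained procedure with $\alpha'=\alpha$ has $\operatorname{err}_s(\widehat C;x)\le C\varepsilon_n(s,m\log(2s))$.
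3. There is $\kappa=\kappa(d,\tau,\rho,M_f)$ with the following property. Run either procedure with $\alpha'=\alpha-\kappa\varepsilon$, returning $\mathcal Y$ if $\alpha'<0$. Under the respective assumptions, its error bound remains valid with a larger $C$, and
$$
\mathbb P\big(Y_{n+1}\in\widehat C(x)\mid X_{n+1}=x\big)\ge1-\alpha.
$$

The procedures in parts 1 and 2 do not use the constants of Assumption 1. Part 3 does, and its finite-sample guarantee holds only within the stated class.

**Corollary 1 (Minimax rates).** For all $n\ge1$ and $K\ge2$:

1. *Intervals.* For every $s\in[K]$,
$$\mathcal R_n(K,1,s)\asymp n^{-1/(d+2)}.$$
2. *Boundedly many active scores.* For $s\le s_0$, with constants also depending on $s_0$,
$$\mathcal R_n(K,m,s)\asymp\min\Big\{1,\Big(\frac{\min\{m,\log K\}}{n}\Big)^{1/(d+2)}\Big\}.$$
3. *Dense allocations.* If $m\ge2$ and $K\le2^ms$, then $\mathcal R_n(K,m,s)\asymp\varepsilon_n(s,\log(2K/s))$. In particular,
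$$\mathcal R_n(K,m,K)\asymp\min\Big\{1,\Big(\frac{K^{d+1}}{n}\Big)^{1/(d+2)}\Big\}.$$

Residual, rescaled residual and quantile-regression scores all have $m=1$. For this class, Theorem 2 shows that COLA-l is not rate-optimal as $K\to\infty$. Unions of intervals arise, for example, from density scores with multimodal fits. For unrestricted allocation among such sets, COLA-l with the smaller neighborhood of Section 3.1 is rate-optimal, and uniform consistency requires $K=o(n^{1/(d+1)})$.

## 4 Conclusion and Future Work

Under Lipschitz score distributions and our boundedness conditions, the worst-case cost of individualized allocation changes sharply between one and two intervals. With one, the number of scores can be removed from the rate by going beyond weighted quantiles. With two, every procedure pays polynomially.

Three questions remain. First, when $m\ge2$, $s\to\infty$ and $K>2^ms$, our bounds can differ by a factor of order $(\log2s)^{1/(d+2)}$. Second, we do not know whether Theorem 3 needs the density bound. Third, our analysis concerns rates only. We have not optimized the constants or evaluated chained calibration numerically.

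# Supplementary Material

## A Technical Proofs

Throughout, $c_0=\min\{1,\tau\}/4$. Choices from countable sets are made by taking the first eligible element of a fixed enumeration.

### A.1 Proof of Theorem 1

We first treat $m\ge2$. Put
$$
b=\min\{s,\lfloor K/2\rfloor\},\qquad r=\min\{m-1,\lfloor\log_2(K/b)\rfloor\}\ge1.
$$
Then $b2^r\le K$ and $b\ge s/3$. Also $r\ge\Lambda/3$, because $m-1\ge m/2$ and $\log(2K/s)\le\lfloor\log_2(K/b)\rfloor+2$. Hence $\varepsilon:=\varepsilon_n(b,r)\ge\varepsilon_n(s,\Lambda)/3$.

*Scores.* Divide $\mathcal Y$ into $br$ equal intervals, called cells, indexed by $(u,j)\in[b]\times[r]$. Let $a=\alpha/(br)$. Let $I^+_{u,j}$ and $I^-_{u,j}$ be the open intervals of length $a$ centered in the left and right halves of cell $(u,j)$. Each half has length at least $2a$.

For $u\in[b]$ and $w\in\{\pm\}^r$, let $S_{u,w}(x,y)$ be minus the distance from $y$ to the set of midpoints of $I^{w_1}_{u,1},\dots,I^{w_r}_{u,r}$. Every set $\{S_{u,w}>t\}$ is a union of at most $r$ intervals, so its complement has at most $r+1\le m$ components. Repeat scores to obtain exactly $K$.

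*Distributions.* Let $X$ be uniform, and divide $\mathcal X$ into $G^d$ equal cubes, where $G=\lceil b/\varepsilon\rceil\le2b/\varepsilon$. Let $Q(x)$ be the cube containing $x$. Let $\varphi(x)$ be $2G$ times the distance from $x$ to the boundary of $Q(x)$. Then $0\le\varphi\le1$ and $\int\varphi=1/(d+1)$.

Put $\delta=c_0\varepsilon$ and $\psi_{u,j}=\mathbf 1_{I^+_{u,j}}-\mathbf 1_{I^-_{u,j}}$. For an array of signs $\theta=(\theta_{Q,u,j})$, define
$$
f_\theta(y\mid x)=1-\delta\varphi(x)\sum_{u,j}\theta_{Q(x),u,j}\,\psi_{u,j}(y).
$$
This density lies in $[3/4,5/4]$, and the level sets of each score are finite. This gives Assumptions 1(b)–(d) and the continuity in 1(a).

For the Lipschitz condition, each map $x\mapsto\varphi(x)\theta_{Q(x),u,j}$ is $2G$-Lipschitz, since $\varphi$ vanishes on cube boundaries. Let $H=\{y:S_k(x,y)>t\}$, which does not depend on $x$. The integral $\int_H\psi_{u,j}$ vanishes unless an endpoint of $H$ is interior to cell $(u,j)$. At most $2r$ cells therefore contribute, each by at most $a$ in absolute value. The Lipschitz constant of $p_k(t\mid\cdot)$ is at most
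$$
\delta\cdot2G\cdot2ra=4\alpha\delta G/b\le2c_0\le\tau.
$$

*Oracle size.* Fix $x$. For each $u$, choose the score with $w_j=\theta_{Q(x),u,j}$ and the threshold $-a(1+\delta\varphi(x))/2$. This removes $r$ intervals of length $a(1+\delta\varphi(x))$, each inside its own half-cell. Each has probability $a(1-\delta\varphi(x))+a\delta\varphi(x)=a$. The $b\le s$ chosen scores thus spend exactly $\alpha$, and
$$
\mathcal L_s(x)\le1-\alpha-\alpha\delta\varphi(x).
$$

*Averaging.* Let $T_{u,j}=\int_{\widehat C(x)}\psi_{u,j}\in[-a,a]$. Since $\alpha=bra$,
$$
1-\alpha-P_x(\widehat C(x))+|\widehat C(x)|-\mathcal L_s(x)\ \ge\ \delta\varphi(x)\sum_{u,j}\big(a+\theta_{Q(x),u,j}T_{u,j}\big).\tag{4}
$$
Suppose $\theta$ and $\theta'$ differ in one entry. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence gives
$$
{\rm KL}(P_\theta^n,P_{\theta'}^n)\le n\,G^{-d}\,\frac{4\delta^2\cdot2a}{1/2}\le\frac{n\varepsilon^2}{4brG^d}\le\frac{n\varepsilon^{d+2}}{4b^{d+1}r}\le\frac14.
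$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $|\mathbb E_\theta T_{u,j}-\mathbb E_{\theta'}T_{u,j}|\le a$, also for randomized procedures.

Now draw $\theta$ uniformly and pair the arrays that differ only in entry $(Q(x),u,j)$. The corresponding summand in (4) has mean at least $a/2$. After integrating over $x$, the left side of (4) has mean at least $\alpha\delta/(2(d+1))$. Some $\theta$ attains this bound, which proves the claim for $m\ge2$.

For $m=1$, take $b=r=1$, $I^+=(0,\alpha)$, $I^-=(1-\alpha,1)$ and the scores $-y$ and $y$. The oracle removes an interval of length $\alpha(1+\delta\varphi(x))$ from the end indicated by $\theta$. All other steps are unchanged. ∎

### A.2 Proof of Theorem 2

We use the following lemma, proved at the end of this subsection.

**Lemma 2.** A linear combination of independent Bernoulli variables with parameters in $[\alpha,1-\alpha]$ is at most its mean with probability at least $\alpha/8$.

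*Proof of Theorem 2.* Put
$$
h=\varepsilon_n(1,\log K),\qquad \zeta(x)=c_0\min\{\|x-x_0\|,h\},\qquad \gamma=h\min\{c_0,2^{-(d+2)/2}\}.
$$
Let $X$ be uniform. Let $P_x$ have density $1+2\zeta(x)$ on $(1/3,2/3)$ and $1-\zeta(x)$ elsewhere. This density lies in $[3/4,3/2]$ and is symmetric about $1/2$, so $Y$ and $1-Y$ have the same conditional law. Assumption 1 therefore holds for every choice of functions $\mu_k:\mathcal X\to\{0,1\}$.

We choose these functions at random. Divide $\mathcal X$ into $2n^2$ cells of equal volume. Let the values of $\mu_1,\dots,\mu_K$ on the cells be independent fair bits.

Let $\mathcal N=\{i:\|X_i-x_0\|<h\}$. With probability at least $3/4$, the covariates lie in distinct cells. By Markov's inequality, $|\mathcal N|\le2^{d+2}nh^d$ with probability at least $3/4$. Condition on covariates with both properties. The weights are then fixed, and $\gamma^2|\mathcal N|\le nh^{d+2}\le\log K$.

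Let $t=1-\alpha(1+\gamma)>2/3$, and define
$$
B_i=\mathbf 1\{\max(Y_i,1-Y_i)>t\},\qquad V_{k,i}=\mathbf 1\{S_{k,i}>1/2\},\qquad u_i=\frac{1-\gamma\mathbf 1\{i\in\mathcal N\}}2.
$$
Then $\mathbf 1\{S_{k,i}>t\}=B_iV_{k,i}$. Given the data, the $V_{k,i}$ are independent fair bits. Moreover,
$$
\mathbb EB_i=2\alpha(1+\gamma)(1-\zeta(X_i))\in[\alpha,1-\alpha].
$$
Since $\zeta(X_i)\ge\gamma$ for $i\notin\mathcal N$, every $i$ satisfies $u_i\mathbb EB_i\le\alpha(1+\gamma)(1-\gamma)\le\alpha$. By Lemma 2, with probability at least $\alpha/8$,
$$
\sum_iw_iB_iu_i\le\alpha.\tag{5}
$$

Condition further on responses satisfying (5), and let
$$
E=\Big\{v\in\{0,1\}^n:\sum_iw_iB_iv_i\le\sum_iw_iB_iu_i\Big\}.
$$
Let $Q_0$ be the uniform law on $\{0,1\}^n$, and let $Q_1=\bigotimes_i{\rm Bernoulli}(u_i)$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
(\alpha/8)^2\le Q_1(E)^2\le Q_0(E)\,(1+\gamma^2)^{|\mathcal N|}\le K\,Q_0(E).
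$$
Hence, with probability at least $1-e^{-\alpha^2/64}$, some vector $(V_{k,i})_i$ lies in $E$.

For that $k$ we have $\widehat q_{k,\alpha}\le t$. Giving it the whole budget produces a set of length at most $t$, so $|\widehat C^{\rm loc}(x_0)|\le t$. Since $P_{x_0}$ is uniform, the coverage is at most $1-\alpha-\alpha\gamma$.

This event has overall probability at least $(\alpha/16)(1-e^{-\alpha^2/64})$. By Fubini's theorem, the same bound holds for some fixed choice of $\mu_1,\dots,\mu_K$. ∎

*Proof of Lemma 2.* Let $T$ be the centered sum, and assume that its variance $\sigma^2$ is positive. Each Bernoulli variable has variance $v\ge\alpha/2$ and fourth central moment at most $v\le2v^2/\alpha$. Thus $\mathbb ET^4\le2\sigma^4/\alpha$. Hölder's inequality gives $(\mathbb E|T|)^2\ge\sigma^6/\mathbb ET^4\ge\alpha\sigma^2/2$. Finally, $\mathbb E|T|/2=\mathbb E(-T)_+\le\sigma\,\mathbb P(T\le0)^{1/2}$. ∎

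### A.3 Proof of Theorem 3

We need two standard estimates. They are proved, together with Lemma 1, at the end of this subsection.

**Lemma 3.** Under Assumption 1(b), the distance $D_N$ from $x$ to its $N$th nearest covariate satisfies $\mathbb ED_N\le\sqrt d\,(N/(\rho n))^{1/d}$.

**Lemma 4.** Let $\mathcal A$ be finite, and let $(W_{i,j})_{j\in\mathcal A}$, $i\in[N]$, be independent random vectors with entries in $[-1,1]$. Put $T_j=N^{-1}\sum_i(W_{i,j}-\mathbb EW_{i,j})$ and $v_j=N^{-1}\sum_i\mathbb EW_{i,j}^2$. For $\lambda\in(0,1]$,
$$
\mathbb Ee^{\pm\lambda NT_j}\le e^{\lambda^2Nv_j},\qquad \mathbb E\max_{j\in\mathcal A}(|T_j|-\lambda v_j)_+\le\frac{\log(1+2|\mathcal A|)}{\lambda N}.
$$

*Proof of Theorem 3.* Write $\mathbb E'$ for expectation given the covariates, which determine all anchors and maps. Define
$$
\omega_\ell=\tau D_{N_\ell},\qquad \Delta_\ell=\max_{j\in\mathcal A_\ell}\big(|\widehat p_j^{(\ell)}-p_j|-\varepsilon p_j\big)_+.
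$$
Since $4^J<4/\varepsilon$, we have $2^{-J}\nu\ge s\Lambda\varepsilon^{-3/2}/2\ge1/2$. Thus $2^{-\ell}\nu\le N_\ell\le2^{1-\ell}\nu$. Equation (1) and Lemmas 1 and 3 give
$$
\mathbb E\omega_\ell\le C2^{-\ell/d}\varepsilon/s,\qquad \log(1+2|\mathcal A_\ell|)\le C(\ell+1)\Lambda.\tag{6}
$$
By Assumption 1(a),
$$
|\mathbb E'Z_{i,j}-p_j|\le\omega_\ell\qquad\text{for all }i\le N_\ell\text{ and }j\in\mathcal J.\tag{7}
$$

*Level zero.* Apply Lemma 4 to $W_{i,j}=Z_{i,j}$ with $\lambda=\varepsilon$. By (7), $v_j\le p_j+\omega_0$ and $|\widehat p^{(0)}_j-p_j|\le|T_j|+\omega_0$. Hence
$$
\mathbb E\Delta_0\le\frac{C\Lambda}{\varepsilon\nu}+2\mathbb E\omega_0\le C\varepsilon/s.
$$

*Level $\ell\ge1$.* For $j\in\mathcal A_\ell$ and $i\le N_\ell$, put
$$
W_{i,j}=Z_{i,j}-Z_{i,\pi_{\ell,i}(j)},\qquad a_j=\frac1{N_\ell}\sum_i\mathbb E'W_{i,j},\qquad \bar p_j=\frac1{N_\ell}\sum_ip_{\pi_{\ell,i}(j)}.
$$
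Define $T_j$ and $v_j$ as in Lemma 4, using $\mathbb E'$. The variable $|W_{i,j}|=W_{i,j}^2$ indicates that $Y_i\in C_j(X_i)\triangle C_{\pi_{\ell,i}(j)}(X_i)$. Lemma 1 and the density bound therefore yield
$$
|a_j|\le v_j\le V_\ell:=2M_f\eta_{\ell-1}=8M_f4^{-\ell}/s.
$$
By (7), $|a_j-(p_j-\bar p_j)|\le2\omega_\ell$. In particular, $\bar p_j\le p_j+V_\ell+2\omega_\ell$.

The recursion (3) gives
$$
\widehat p^{(\ell)}_j-p_j=T_j+(a_j-p_j+\bar p_j)+\frac1{N_\ell}\sum_i\Big(\widehat p^{(\ell-1)}_{\pi_{\ell,i}(j)}-p_{\pi_{\ell,i}(j)}\Big).
$$
The last average has absolute value at most $\Delta_{\ell-1}+\varepsilon\bar p_j$. Since $\varepsilon\le1/2$,
$$
\Delta_\ell\le\Delta_{\ell-1}+\max_{j\in\mathcal A_\ell}|T_j|+\varepsilon V_\ell+3\omega_\ell.\tag{8}
$$
This inequality is deterministic, so no independence between levels is needed.

Apply Lemma 4 with $\lambda=3^\ell\varepsilon/4$, which is at most $4^{J-1}\varepsilon<1$. By (1) and (6),
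$$
\mathbb E'\max_{j\in\mathcal A_\ell}|T_j|\le\lambda V_\ell+\frac{C(\ell+1)\Lambda}{\lambda N_\ell}\le C\Big\{\Big(\frac34\Big)^\ell+(\ell+1)\Big(\frac23\Big)^\ell\Big\}\frac\varepsilon s.
$$
Take expectations in (8) and sum over $\ell$. All the series converge, so $\mathbb E\Delta_J\le C\varepsilon/s$.

*Passing to all indices.* Lemma 1 at the test point gives $|p_j-p_{\pi_*(j)}|\le2M_f\eta_J\le2M_f\varepsilon/s$. For every $j\in\mathcal J$, it follows that
$$
|\widehat p_j-p_j|\le\varepsilon p_j+\Delta_J+3M_f\varepsilon/s.
$$
This proves the theorem. ∎

*Proof of Lemma 1.* Up to a null set, a union of at most $m$ intervals is described by endpoints $0\le z_1\le\dots\le z_{2m}\le1$. Fix one description for each set. Divide $[0,1]$ into $g=\lceil2m/\eta\rceil$ equal bins, and call the list of bins containing the endpoints the *type* of the set. Two sets of the same type differ in measure by at most $2m/g\le\eta$. The number of types is at most
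$$
B=\binom{g+2m-1}{2m}\le\big(e(1+1/\eta)\big)^{2m}\le(2e/\eta)^{2m}.
$$

Start with $\mathcal A=\varnothing$. Say that $j$ is *unmatched at $i$* if no $j'\in\mathcal A$ has $C_{j'}(x_i)$ of the same type as $C_j(x_i)$. While some $j$ is unmatched at $\eta N$ or more indices $i$, add it to $\mathcal A$.

Each addition occupies at least $\eta N$ new pairs $(i,\text{type})$, and there are at most $NB$ such pairs. The process therefore stops with $1\le|\mathcal A|\le B/\eta$.

Let $\pi_i(j)$ be a matching anchor if one exists, and any anchor otherwise. Each matched index contributes at most $\eta$ to the sum in the lemma. Fewer than $\eta N$ indices are unmatched, and each contributes at most one. ∎

*Proof of Lemma 3.* For $u\le\sqrt d$, the ball of radius $u$ about $x$ contains the cube $x+(u/\sqrt d)(\mathcal X-x)\subset\mathcal X$. Its probability is thus at least $\rho(u/\sqrt d)^d$. The probability of the ball of radius $D_N$ is the $N$th order statistic of $n$ uniform variables, which has mean $N/(n+1)$. Hence $\mathbb ED_N^d\le d^{d/2}N/(\rho n)$, and Jensen's inequality finishes the proof. ∎

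*Proof of Lemma 4.* The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$
\mathbb Ee^{\pm\lambda W_{i,j}}\le\exp\big(\pm\lambda\mathbb EW_{i,j}+\lambda^2\mathbb EW_{i,j}^2\big).
$$
Multiplying over $i$ proves the first claim. It follows that $\mathbb E\exp\{\lambda N\max_j(|T_j|-\lambda v_j)_+\}\le1+2|\mathcal A|$. Jensen's inequality gives the second claim. ∎

### A.4 Proof of Theorem 4

The nearest-neighbor procedure requires one further lemma, proved below.

**Lemma 5.** Let $\widehat F$ be the empirical distribution function of $N$ independent uniform variables, and let $\varepsilon\in(0,1]$. Then $\Gamma=\sup_{u\in[0,1]}\{|\widehat F(u)-u|-\varepsilon u\}$ satisfies $\mathbb P(\Gamma>z)\le5e^{-\varepsilon Nz/16}$ for $z>0$.

*Proof of Theorem 4.* The case $\varepsilon>1/2$ is immediate. Otherwise, define
$$
\Xi=\sup_{A\text{ admissible}}\Big\{\Big|\sum_{j\in A}(\widehat p_j-p_j)\Big|-\varepsilon\sum_{j\in A}p_j\Big\}\ge0.
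$$
We first show that both procedures satisfy
$$
\mathbb E\,\Xi\le C_1\varepsilon,\qquad C_1=C_1(d,\tau,\rho,M_f).\tag{9}
$$
For the chained procedure, this follows from Theorem 3 and $|A|\le s$.

For the nearest-neighbor procedure, condition on the covariates and put $\omega=\tau D_N$. For each $k$, the variables $U_{k,i}=p_k(S_{k,i}\mid X_i)$, $i\le N$, are independent and uniform. Let $\Gamma_k$ be the associated variable of Lemma 5. For $j=(k,t)$, Assumption 1(a) gives
$$
\mathbf 1\{U_{k,i}<p_j-\omega\}\le Z_{i,j}\le\mathbf 1\{U_{k,i}\le p_j+\omega\}.
$$
Therefore $|\widehat p_j-p_j|\le\varepsilon p_j+2\omega+\Gamma_k$. Admissible collections use distinct scores, so for every $z>0$,
$$
\Xi\le2s\omega+sz+\sum_{k\in[K]}(\Gamma_k-z)_+.
$$
Take $z=16\log(5K/s)/(\varepsilon N)$. Lemmas 3 and 5 and equation (1) yield
$$
\mathbb E\,\Xi\le Cs(N/n)^{1/d}+\frac{16s\{1+\log(5K/s)\}}{\varepsilon N}\le C_1\varepsilon.
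$$
This proves (9).

*Coverage.* The selected collection $\widehat A$ satisfies $(1-\varepsilon)\sum_{j\in\widehat A}p_j\le\alpha'+\Xi$. By the union bound,
$$
1-P_x(\widehat C(x))\le\frac{\alpha'+\Xi}{1-\varepsilon}\le\alpha'+\varepsilon+2\Xi.\tag{10}
$$

*Size.* Put $\beta=\alpha'-\varepsilon-\Xi$, and suppose first that $\beta\ge0$. Every admissible $A$ with $\sum_{j\in A}p_j\le\beta$ is feasible in (2), because $\sum_{j\in A}\widehat p_j\le(1+\varepsilon)\beta+\Xi\le\alpha'$. Approximate finite oracle thresholds from above by rationals, and omit infinite ones. This gives $|\widehat C(x)|\le\mathcal L_s(x;\beta)+\varepsilon$.

Multiplying an allocation of total at most $\alpha$ by $\beta/\alpha$ enlarges the intersection by at most the sum of the individual enlargements. By Assumption 1(c), $\mathcal L_s(x;\beta)\le\mathcal L_s(x)+L(\alpha-\beta)$.

If instead $\beta<0$, then $|\widehat C(x)|\le1\le(\alpha-\beta)/\alpha$. In both cases,
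$$
|\widehat C(x)|-\mathcal L_s(x)\le\varepsilon+\max\{L,1/\alpha\}\,(\alpha-\alpha'+\varepsilon+\Xi).\tag{11}
$$

Parts 1 and 2 follow from (9)–(11) with $\alpha'=\alpha$. For part 3, take $\kappa=1+2C_1$. If $\alpha'\ge0$, the right side of (10) has mean at most $\alpha$, and the error bound follows as before. If $\alpha'<0$, the set $\mathcal Y$ is valid and has error at most $1<\kappa\varepsilon/\alpha$. ∎

*Proof of Lemma 5.* The process $M_u=(\widehat F(u)-u)/(1-u)$ is a martingale on $[0,1)$ (Shorack and Wellner, 1986). Let $v\le1/2$ and $\lambda\in(0,1]$. Apply Doob's inequality to $\exp\{\pm\lambda N(1-v)M_u\}$ on $[0,v]$, and bound the terminal expectation by Lemma 4. For $y>0$, this gives
$$
\mathbb P\Big(\sup_{u\le v}|\widehat F(u)-u|>y\Big)\le2\exp(-\lambda Ny/2+\lambda^2Nv).
$$
By the symmetry $u\mapsto1-u$, the same bound with prefactor $4$ holds for every $v>0$, the supremum being over $u\le\min\{v,1\}$.

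If $\Gamma>z$, some $u$ has $|\widehat F(u)-u|>z+\varepsilon u$. With $g=\lfloor\varepsilon u/z\rfloor+1$, we have $u\le gz/\varepsilon$ and $|\widehat F(u)-u|>gz$. Take $\lambda=\varepsilon/4$ and sum over $g\ge1$. With $q=e^{-\varepsilon Nz/16}$, we obtain
$$
\mathbb P(\Gamma>z)\le\min\Big\{1,\frac{4q}{1-q}\Big\}\le5q.\qquad∎
$$

### A.5 Proof of Corollary 1

The left side in Theorem 1 is at most $\sup_x\operatorname{err}_s(\widehat C;x)$. For $m\ge2$, Theorems 1 and 4 therefore give
$$
c\,\varepsilon_n\big(s,\min\{m,\log(2K/s)\}\big)\le\mathcal R_n(K,m,s)\le C\,\varepsilon_n\big(s,\min\{m\log(2s),\log(2K/s)\}\big).
$$
If $s\le s_0$, then $\log(2s)\asymp1$ and $\log(2K/s)\asymp\log K$. This proves part 2 for $m\ge2$. If $K\le2^ms$, then $\log(2K/s)\le2m$, which proves part 3.

For $m=1$, a finite intersection of intervals has the same length as the intersection of at most two of them. These are one with the largest left endpoint and one with the smallest right endpoint, or a single empty interval if there is one. Hence $\mathcal L_s=\mathcal L_{\min\{s,2\}}$. The chained procedure run with $\min\{s,2\}$ in place of $s$ has error at most $Cn^{-1/(d+2)}$. Theorem 1 supplies the matching lower bound. This proves part 1 and the remaining case of part 2. ∎
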